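# A Quasi-Polynomial Weighted-Path-Following Algorithm for Second-Order Cone Optimization in the Arithmetic Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic weighted-path-following algorithm for second-order cone optimization with $N$ cones and $n$ variables. Suppose that a number $R\ge4$ is given and that some strictly feasible primal-dual pair, which need not be known, has all its spectral values in $[1/R,R]$. The algorithm finds a strictly feasible pair with duality gap at most $1/R$ in $(2N)^{O(\log 2N)}(n\log\log R)^{O(1)}$ exact arithmetic operations and comparisons. Neither strict complementarity nor nondegeneracy is assumed. Consequently, exact feasibility of any second-order cone system with integer data can be decided in quasi-polynomially many such operations. These are not bounds on bit complexity. In the Turing model they show that exact feasibility is equivalent, under quasi-polynomial-time Turing reductions, to testing the sign of an integer given by a straight-line program (PosSLP).

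**Keywords:** Second-order cone optimization, weighted path, full Newton step, exact feasibility, quasi-polynomial complexity

## 1 Introduction

For $k\ge2$, the second-order cone in $\mathbb R^k$ consists of the vectors $x$ whose *spectral values* $x_1\pm\|(x_2;\dots;x_k)\|$ are nonnegative. Let $K\subset\mathbb R^n$ be a product of $N$ such cones. Second-order cone optimization (SOCO) deals with the pair of problems

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\in K\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\in K\},$$

where $A\in\mathbb R^{m\times n}$ has full row rank. A feasible pair $(x,s)$ is *strictly feasible* if $x,s\in\operatorname{int}K$. Its duality gap is $x^Ts$.

Tang, Dong, Fang and Zhou [22] studied the cost of starting from a strictly feasible pair that is far from the central path. The bound they state for reducing the gap by a factor $\varepsilon$ is $O(\sigma\sqrt N\log(1/\varepsilon))$ iterations. Here $\sigma$ is the ratio of the largest to the smallest spectral value of the Nesterov-Todd (NT) scaled starting point. Potential reduction [15], and target following in the linear case [12], bring the dependence on $\sigma$ down to $\log\sigma$. Rescaling methods are likewise logarithmic in a condition number [13].

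For exact solution even a logarithm is too large. Constraints $t_{j+1}\ge t_j^2$ force doubly exponential numbers [18], so $\log\sigma$ and $\log(1/\varepsilon)$ may have to be exponential in $N$. Exact duality theories exist [11,20], but the exact algorithms known to us come from real algebraic geometry and need exponentially many arithmetic operations [10,19]. For example, [10] gives $n^{O(N)}$. Doubly logarithmic bounds are known for a single ball constraint [26]. They are also known for the number of outer iterations of iterative refinement, each of which solves a whole conic problem [27].

We prove three results. An *operation* is an exact addition, subtraction, multiplication, division or comparison.

(i) Given $R\ge4$ such that some strictly feasible pair has spectral values in $[1/R,R]$, a strictly feasible pair with gap at most $1/R$ can be found in $(2N)^{O(\log 2N)}(n\log\log R)^{O(1)}$ operations (Theorem 5.8). After one NT scaling, any strictly feasible start allows $R=4\sigma/\varepsilon$ (Corollary 5.9).

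(ii) For integer data of at most $B$ bits, solvability of $Ax=b$, $x\in K$ can be decided in $(2N)^{O(\log 2N)}(m+n+\log B)^{O(1)}$ operations, with no regularity assumption (Theorem 5.11).

(iii) This decision problem has a quasi-polynomial-time algorithm on a Turing machine if and only if PosSLP has one (Corollary 5.12). The hardness direction is essentially due to Tarasov and Vyalyi [23].

For moderate $R$, the classical bounds remain better than (i).

The proof has two parts. First, we introduce a family of weighted paths, each of which can be followed in $O(N\log\log R+N\log 2N)$ long steps. A run either solves the problem or shows how to improve the weights. Second, we give a quasi-polynomial search for the binary exponents of suitable weights.

Several ingredients have predecessors. The search direction is Darvay's [8], used for SOCO in [22,25]. Weights attached to a triangular factorization appear in Chua [6]. Vavasis and Ye [24] bounded the work of an interior-point method by counting the turns of a path. Certifying that one coordinate cannot be the largest is Chubanov's idea [7].

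The closest relatives of our search are the algorithms for $\ell_\infty$-contractions in [5,9] and the recent quasi-polynomial algorithms for mean-payoff games [16] and contractions [21]. The last two motivated the bound we aim for. They use an explicit game or the values of a contraction, whereas each of our queries returns only one index, so we give a separate argument. It combines the halving of a size parameter, as in Parys [17], with multiplicative updates [14].

Section 2 collects the algebra we need. Section 3 defines the paths and the search directions. The algorithm is stated in Section 4 and analyzed in Section 5.

We write $J=\{1,\dots,N\}$ and use ";" to stack vectors. The all-one vector is $\mathbf 1$, and products and quotients of vectors in $\mathbb R^{2N}$ are componentwise. Norms and distances are Euclidean, and $\log=\log_2$. The letter $C$ denotes absolute constants, possibly different at each occurrence.

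## 2 Algebraic properties of second-order cones

In a primal block and the corresponding dual block, put

$$x_-=x_1+x_2,\quad x_+=\tfrac12(x_1-x_2),\qquad s_-=\tfrac12(s_1+s_2),\quad s_+=s_1-s_2.$$

Let $\bar x,\bar s$ collect the remaining entries, if any. In both spaces the cone is given by inequalities of the form $x_\pm\ge0$, $2x_-x_+\ge\|\bar x\|^2$. The inner product is $x_-s_-+\bar x^T\bar s+x_+s_+$. From now on blocks are written as $(x_-;\bar x;x_+)$, and norms refer to these coordinates.

We sort the entries of a pair $z=(x,s)$ into three groups and write $z=[z_0,z_1,z_2]$, where

$$z_0=(x^i_-;s^i_+)_{i\in J},\qquad z_1=(\bar x^i;\bar s^i)_{i\in J},\qquad z_2=(s^i_-;x^i_+)_{i\in J}.$$

The corresponding coordinate projections are $\Pi_0,\Pi_1,\Pi_2$. Let

$$Q(z)=x^Ts=z_0^Tz_2+\sum_{i\in J}(\bar x^i)^T\bar s^i .$$

We have $|Q(z)-Q(z')|\le\frac12\|z-z'\|\,\|z+z'\|$. If $Q$ vanishes on a subspace $\mathcal W$, we may take for $z'$ the projection of $z$ onto $\mathcal W$ and obtain

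$$|Q(z)|\le\|z\|\operatorname{dist}(z,\mathcal W).\tag{1}$$

Let $\theta=(\alpha_i;\beta_i)_{i\in J}\in\mathbb R^{2N}$ be positive. Let $\zeta=(\zeta_i)_{i\in J}$, where $\zeta_i$ has the dimension of $\bar x^i$. For $F\in\mathbb R^{2N}$, define $z(\theta,\zeta,F)$ as the sum of $[0,0,F]$ and the pair with blocks

$$x^i=\alpha_i\left(1;\zeta_i;\tfrac12\|\zeta_i\|^2\right),\qquad s^i=\beta_i\left(\tfrac12\|\zeta_i\|^2;-\zeta_i;1\right).$$

An interior pair is *$\tau$-centered* if each $s^i$ is a positive multiple of $(x^i_+;-\bar x^i;x^i_-)$ and $(x^i)^Ts^i=2\tau$. This is the usual condition $x\circ s=2\tau\mathbf e$, where $\mathbf e$ is the identity of the Jordan algebra [2].

**Lemma 2.1.** (i) *One has*

$$Q\big(z(\theta,\zeta,F)-z(\theta',\zeta',F')\big)=(\theta-\theta')^T(F-F')-\tfrac12\sum_{i\in J}(\alpha_i\beta_i'+\alpha_i'\beta_i)\|\zeta_i-\zeta_i'\|^2.$$

(ii) *The $\tau$-centered pairs are exactly the pairs $z(\theta,\zeta,\tau/\theta)$.*

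**Proof.** (i) For $F=F'=0$ we have $(x^i)^Ts'^i=\frac12\alpha_i\beta_i'\|\zeta_i-\zeta_i'\|^2$, and in particular $(x^i)^Ts^i=0$. Adding $[0,0,F-F']$ adds $(\theta-\theta')^T(F-F')$ to $Q$.

(ii) The pair $z(\theta,\zeta,\tau/\theta)$ is $\tau$-centered, with multiples $\beta_i/\alpha_i$. Every interior $x$ occurs as its primal part: take $\alpha_i=x^i_-$ and $\zeta_i=\bar x^i/x^i_-$, and solve $x^i_+=\frac12\alpha_i\|\zeta_i\|^2+\tau/\beta_i$ for $\beta_i$. Finally, $x$ and $\tau$ determine $s$ in a centered pair. ∎

A *frame* is a triple $f=(\theta,\zeta,\tau)$ with $\tau>0$. Its scaling $G_f(x,s)=(X,S)$ is given in each block by

$$\begin{aligned}
X&=\Big(\frac{x_-}{\alpha};\ \sqrt{\tfrac{\beta}{\alpha\tau}}\,(\bar x-x_-\zeta);\ \frac\beta\tau\big(x_+-\zeta^T\bar x+\tfrac12x_-\|\zeta\|^2\big)\Big),\\
S&=\Big(\frac\alpha\tau\big(s_-+\zeta^T\bar s+\tfrac12s_+\|\zeta\|^2\big);\ \sqrt{\tfrac{\alpha}{\beta\tau}}\,(\bar s+s_+\zeta);\ \frac{s_+}\beta\Big).
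\end{aligned}\tag{2}$$

For two frames, put $\xi_i=\sqrt{\alpha_i\beta_i/\tau}\,(\zeta_i'-\zeta_i)$ and

$$f'/f=(\theta'/\theta,\ \xi,\ \tau'/\tau),\qquad \operatorname{dev}(f,f')=\|(\theta'/\theta-\mathbf 1;\ \xi)\|.$$

**Lemma 2.2.** (i) *$G_f$ maps $K\times K$ onto itself, and $X^TS=x^Ts/\tau$.*

(ii) *One has $G_{f'}=G_{f'/f}G_f$, and*

$$G_f\,z(\theta',\zeta',F)=z(\theta'/\theta,\xi,\theta F/\tau),\qquad G_f[0,0,F]=[0,0,\theta F/\tau].$$

(iii) *If $\tau'=\tau$ and $\operatorname{dev}(f,f')\le\frac12$, then $\|G_{f'/f}\|\le C$. If $f'=(\theta,\zeta,\nu\tau)$, then $G_{f'/f}=\Pi_0+\nu^{-1/2}\Pi_1+\nu^{-1}\Pi_2$.*

**Proof.** The identities follow by substitution in (2). Substitution also gives

$$2X_-X_+-\|\bar X\|^2=\frac{\beta}{\alpha\tau}\left(2x_-x_+-\|\bar x\|^2\right),$$

and similarly for $S$, so the cones are preserved. In the first case of (iii), the map is block diagonal, and all the coefficients in (2) are bounded by absolute constants. ∎

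The next lemma is the reason why long steps are possible. Away from $4N$ exceptional scales, a rescaled subspace is almost invariant under the projections $\Pi_j$. Put $\Lambda=\Pi_1+2\Pi_2$.

**Lemma 2.3.** *Let $\mathcal W$ be an $n$-dimensional space of pairs, and let $\mathcal W_r=e^{-r\Lambda/2}\mathcal W$. There is a set $\mathcal B$ of at most $4N$ real numbers with the following property. If $t\ge1$ and $(r-t,r+t)\cap\mathcal B=\emptyset$, then*

$$\operatorname{dist}(\Pi_jz,\mathcal W_r)\le Ce^{-t/2}\|z\|\qquad(z\in\mathcal W_r,\ j=1,2).$$

**Proof.** Let the columns of $Y$ be a basis of $\mathcal W$, and let $P$ be the orthogonal projection onto $\mathcal W_r$. Differentiating $V(r)=\ln\det(Y^Te^{-r\Lambda}Y)$ twice gives

$$V''(r)=\operatorname{tr}(P\Lambda^2)-\operatorname{tr}(P\Lambda P\Lambda)=\chi^2,$$

where $\chi$ is the Frobenius norm of $(\mathrm{Id}-P)\Lambda P$.

By the Cauchy-Binet formula, $e^{V(r)}=\sum_kc_ke^{-kr}$ with $c_k\ge0$. Each exponent $k$ is a sum of $n$ diagonal entries of $\Lambda$. Only $2N$ of the entries equal $0$ and only $2N$ equal $2$, so $|k-n|\le2N$. Moreover, $V''(r)$ is the variance of $k$ under probabilities proportional to $c_ke^{-kr}$.

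Let $\mathcal B$ be the set of breakpoints of the function $\max_k(\ln c_k-kr)$. It has at most $4N$ elements. One index $k_0$ attains the maximum throughout $[r-t,r+t]$. Comparison at the two endpoints gives

$$c_ke^{-kr}\le e^{-|k-k_0|t}\,c_{k_0}e^{-k_0r}.$$

Hence $\chi^2\le2\sum_{k\ge1}k^2e^{-kt}\le Ce^{-t}$.

For $z\in\mathcal W_r$ we have $\|(\mathrm{Id}-P)\Lambda z\|\le\chi\|z\|$. Writing $\Lambda^2=\Lambda P\Lambda+\Lambda(\mathrm{Id}-P)\Lambda$ gives $\|(\mathrm{Id}-P)\Lambda^2z\|\le4\chi\|z\|$. The lemma follows because $\Pi_1=2\Lambda-\Lambda^2$ and $\Pi_2=(\Lambda^2-\Lambda)/2$. ∎

## 3 The weighted paths and the search directions

Up to and including Theorem 5.8 we make the following assumption.

**Assumption (R).** A number $R\ge4$ is given, and there exists a strictly feasible pair $(x^0,s^0)$ whose spectral values lie in $[1/R,R]$.

After enlarging $R$, we may suppose that $R=2^{2^\ell}\ge16N$ with $\ell$ an integer. Put

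$$\mu=R^{-2},\qquad H=6\log R.$$

Under strict feasibility the central path exists [2]. Let $z^*=(x^*,s^*)=z(\theta^*,\zeta^*,\mu/\theta^*)$ be its $\mu$-centered point.

**Lemma 3.1.** *One has $\|z^*\|\le R^4$ and $2^{-H}\le\theta^*_k\le2^H$ for all $k$.*

**Proof.** The vectors $x^*-x^0$ and $s^*-s^0$ are orthogonal, so

$$(s^0)^Tx^*+(x^0)^Ts^*=(x^0)^Ts^0+2N\mu\le2NR^2.$$

In the original coordinates, the left side is at least $R^{-1}\sum_i(x_1^{*i}+s_1^{*i})$. Therefore

$$\|z^*\|\le4\sum_i(x_1^{*i}+s_1^{*i})\le8NR^3\le R^4.$$

The bounds on $\theta^*$ follow from $z^*_0=\theta^*$ and $z^*_2\ge\mu/\theta^*$. ∎

Let $\mathcal A$ be the affine space of pairs that satisfy the equations of (P) and (D) for some $y$. Its direction space is $\mathcal V=\ker A\times\operatorname{range}A^T$, on which $Q$ vanishes. For positive *weights* $w\in\mathbb R^{2N}$ and $\tau\ge\mu$, put

$$\mathcal A_\tau=\mathcal A+(\tau-\mu)[0,0,w].$$

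The *weighted path* consists of the $\tau$-centered pairs of $\mathcal A_\tau$. It ends at $z^*$, since $\mathcal A_\mu=\mathcal A$. We regard $1/w$ as a guess for $\theta^*$, and follow the path only while the *drift*

$$u_f=\theta w-\mathbf 1$$

remains small.

Let $\mathbf h$ be the vector with blocks $(1;0;1)$. By Lemma 2.2, $G_fz(\theta,\zeta,\tau/\theta)=(\mathbf h,\mathbf h)$. The *Newton system* of the frame $f$ is

$$(x,s)\in\mathcal A_\tau,\qquad X+S=2\mathbf h,\qquad (X,S)=G_f(x,s).\tag{3}$$

Seen from a scaled iterate $(v,v)$, the last equation reads $d_x+d_s=2(\mathbf h-v)$. Thus (3) is a full step in the direction of [8,22,25]. Its solution depends on the iterate only through the scaling, so we store frames instead of iterates.

By Lemma 2.2(i), $G_f\mathcal V=\mathcal L\times\mathcal L^\perp$ for some subspace $\mathcal L$. Hence (3) has a unique solution. Write

$$D=X-\mathbf h=\mathbf h-S,\qquad \delta(f)=\|D\|.$$

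The components of $D$ in $\mathcal L^\perp$ and $\mathcal L$ have norms $\operatorname{dist}(\mathbf h,X+\mathcal L)$ and $\operatorname{dist}(\mathbf h,S+\mathcal L^\perp)$. Therefore

$$\delta(f)=\operatorname{dist}\big((\mathbf h,\mathbf h),G_f\mathcal A_\tau\big)=\operatorname{dist}(G_f\tilde z_f,G_f\mathcal A),\tag{4}$$

where

$$\tilde z_f=z(\theta,\zeta,F_f),\qquad F_f=\tau/\theta-(\tau-\mu)w.$$

We call $f$ *exact* if $\delta(f)=0$, that is, if $\tilde z_f\in\mathcal A$. The frame $(\theta^*,\zeta^*,\mu)$ is exact for all $w$. For two exact frames, Lemma 2.1(i) gives

$$(\theta-\theta')^T(F_f-F_{f'})=\tfrac12\sum_{i\in J}(\alpha_i\beta_i'+\alpha_i'\beta_i)\|\zeta_i-\zeta_i'\|^2.\tag{5}$$

The *Newton update* $f^+$ keeps $\tau$ and uses the solution of (3) to set

$$\alpha_i^+=x^i_-,\qquad\beta_i^+=s^i_+,\qquad\zeta_i^+=\zeta_i+(\bar x^i-x^i_-\zeta_i)/\alpha_i.$$

No square roots are needed. The middle equations of (3) become rational after multiplication by $\sqrt{\alpha_i\beta_i\tau}$, and $\delta(f)^2$ is a rational expression. Solving (3) takes $O(n^3)$ operations.

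## 4 The weighted-path-following algorithm

Let $\rho\le1/100$ be the reciprocal of an integer. It is an absolute constant, chosen small enough for the proof of Lemma 5.2. The constants $C$ do not depend on it. Put

$$\gamma=\frac{\rho^2}{144N},\quad \Theta=64N^2,\quad t_0=\frac{24\,\Theta}{\rho^2},\quad U=2^{H+t_0},\quad\tau_0=U^{10},\quad\eta=\frac\mu{\tau_0}.$$

Then $\eta\le1/U\le\gamma/4$, and $1/\eta$ is a power of two. Also

$$\bar\ell:=\log\log(1/\eta)=O(\ell+\log2N).$$

For $f=(\theta,\zeta,\tau)$, write $f_\nu=(\theta,\zeta,\nu\tau)$.

The algorithm has three layers. The first follows one path.

**Algorithm 4.1.** (Path following for weights $w$ with entries in $[1/U,U]$)

**Step 1:** Set $f=(1/w,0,\tau_0)$ and solve (3). If $\delta(f)>\rho$, return the new weights

$$w^+=w\,(\mathbf 1-\lambda g),\qquad g=(D^i_-;-D^i_+)_{i\in J},\qquad\lambda=\frac{\rho^2}{4\delta(f)^2}.$$

**Step 2:** Replace $f$ by $f^+$ until $\delta(f)\le\eta$.

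**Step 3:** If $\tau=\mu$, output the solution of (3) and halt all layers. Otherwise, if $\|u_f\|>\rho$, return $w^+=(1-\gamma)/\theta$.

**Step 4:** Among $\nu=2^{-1},2^{-2},2^{-4},2^{-8},\dots$, choose the smallest with $\nu\tau\ge\mu$ and $\delta(f_\nu)\le4\rho$. Set $f=f_\nu$ and go to Step 2.

The second layer answers queries about the unknown integer vector

$$a=(a_0,\dots,a_{2N}),\qquad a_0=0,\quad a_k=\lfloor\log\theta_k^*\rfloor.$$

By Lemma 3.1, $|a_k|\le H$. The answer to a query $p$ will be an index at which $a-p$ is not maximal.

**Algorithm 4.2.** (Answering a query $p\in\mathbb Z^{2N+1}$)

**Step 1:** Subtract $p_0$ from all entries of $p$. If some $p_k>H$, answer $k$. Otherwise, if some $p_k<-H$, answer $0$. Otherwise set $w=w^0=(2^{-p_k})_{k\ge1}$.

**Step 2:** Run Algorithm 4.1 and replace $w$ by $w^+$.

**Step 3:** If some $w_k\ge\Theta w_k^0$, answer $k$. Otherwise, if Step 2 has been executed $t_0$ times, answer $0$. Otherwise go to Step 2.

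The third layer chooses the queries. Put

$$d=2N+1,\qquad h=\lceil\log d\rceil,\qquad M=2d^8,\qquad\Gamma=2^{d^5}.$$

An *atom* is a triple $(i,j,t)$ with distinct $i,j\in\{0,\dots,2N\}$ and an integer $|t|\le2H$. We identify it with $(j,i,-t)$. It is *true* if $t=a_j-a_i$. A *mass function* $\omega$ assigns a positive number to each atom, and $|\omega|$ is the sum of these numbers. A *median* of $\omega$ on an index set $I$ is a vector $l\in\mathbb Z^I$ that minimizes

$$\sum_{\text{atoms with }i,j\in I}\omega(i,j,t)\,|l_j-l_i-t|.\tag{6}$$

The following procedures read a global mass function $\omega$. A call with index set $I$ issues queries in $\mathbb Z^I$ to its caller, and after each query it waits for an answer in $I$. The parameter $k$ is a power of two.

**Exclude$(1,I)$.** Issue the query $0$ and return its answer.

**Exclude$(2k,I)$.** Make a private copy $\omega'$ of $\omega$, and repeat the following steps.

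1. Compute a median $l$ of $\omega'$ on $I$.
2. Call Rank$(k,I,l)$, passing its queries and their answers on unchanged. Let $i$ be its result.
3. For all $j\in I\setminus\{i\}$ and all $t$, multiply $\omega'(i,j,t)$ by $1+\frac1{2d}$ if $t>l_j-l_i$, and by $1-\frac1{2d}$ otherwise.
4. If $i$ has now been the result $M$ times, *record* $\omega'$ and return $i$.

**Rank$(k,I,l)$.** Start one thread for each $i\in I$, with $I_i=I$. Thread $i$ repeatedly calls Exclude$(k,I_i)$ and deletes the result from $I_i$. As soon as some thread $i$ obtains the result $i$, abandon all threads and return $i$.

The threads share their queries. When every thread $i$ is waiting with a query $q^i\in\mathbb Z^{I_i}$, issue the single query

$$p_j=\max\{q^i_j-q^i_i+l_i:\ i\in I,\ j\in I_i\}\qquad(j\in I).\tag{7}$$

Hand its answer $j$ to one thread that attains the maximum for $p_j$. The other threads keep waiting.

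**Algorithm 4.3.** (The main algorithm)

**Step 1:** Give every atom mass $1$.

**Step 2:** Run Exclude$(2^h,\{0,\dots,2N\})$, answering its queries by Algorithm 4.2. We call this run an *epoch*.

**Step 3:** Add to $\omega$ the sum of all mass functions recorded in this epoch, divided by $\Gamma$. Go to Step 2.

The computation ends only through Step 3 of Algorithm 4.1.

## 5 Analysis of the algorithm

### 5.1 Feasibility and quadratic convergence

**Lemma 5.1.** *Let $\delta(f)\le\frac14$. Then the solution of (3) lies in $\operatorname{int}K\times\operatorname{int}K$, and $\delta(f^+)\le2\delta(f)^2$. The repeated Newton updates converge to an exact frame $\hat f$. If $f'$ is one of these updates or their limit, then both $\operatorname{dev}(f,f')$ and $\operatorname{dev}(f',f)$ are at most $4\delta(f)$.*

**Proof.** The vectors $\mathbf h\pm D$ are interior, which proves the first claim.

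Write a block of $D$ as $(p;q;r)$. The corresponding block of $f^+/f$ is $((1+p;1-r),q,1)$. Hence $\operatorname{dev}(f,f^+)=\delta(f)$. By (2), the map $G_{f^+/f}$ takes $(\mathbf h+D,\mathbf h-D)$ to the pair with blocks

$$\Big(1;\ -pq\sqrt{\tfrac{1-r}{1+p}};\ 1-r^2-\tfrac12(1-p)(1-r)\|q\|^2\Big),$$

$$\Big(1-p^2-\tfrac12(1+p)(1+r)\|q\|^2;\ -rq\sqrt{\tfrac{1+p}{1-r}};\ 1\Big).$$

This pair belongs to $G_{f^+}\mathcal A_\tau$. In each block, its distance from $(\mathbf h,\mathbf h)$ is at most $2(p^2+\|q\|^2+r^2)$. Thus (4) gives $\delta(f^+)\le2\delta(f)^2$.

The successive values of $\delta$ therefore satisfy $\delta_j\le2^{-j}\delta(f)$. It follows that the vectors $\theta$ of any two updates agree componentwise within a factor of two. The $j$th increment of $(\theta,\zeta)$, normalized as in $\operatorname{dev}$ by any of these frames, has norm at most $2\delta_j$. Summation proves convergence and the two bounds. The limit is exact because $\delta$ is continuous. ∎

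Define

$$\pi(f)=\operatorname{dist}([0,0,u_f],G_f\mathcal V)\le\|u_f\|.$$

For $0<\nu\le1$, Lemma 2.2 gives $G_f(\tilde z_{f_\nu}-\tilde z_f)=(1-\nu)[0,0,u_f]$ and $\|G_{f_\nu/f}\|\le1/\nu$. By (4),

$$\delta(f_\nu)\le\frac{\delta(f)+\pi(f)}\nu.\tag{8}$$

In Step 4 of Algorithm 4.1 we have $\tau\ge2\mu$, and (8) gives $\delta(f_{1/2})\le2(\eta+\rho)\le4\rho$. So $\nu=\frac12$ is always admissible. Algorithm 4.1 is therefore well defined and finite.

Step 2 is always entered with drift of norm at most $\rho$ and with $\delta\le4\rho$. By Lemma 5.1, every frame $f$ at Step 3 and its limit $\hat f$ satisfy

$$\|u_f\|\le20\rho,\qquad\operatorname{dev}(f,\hat f),\ \operatorname{dev}(\hat f,f)\le4\eta,\qquad\|u_{\hat f}-u_f\|\le5\eta\le\rho/2.\tag{9}$$

If Step 3 outputs a pair, that pair is interior and lies in $\mathcal A_\mu=\mathcal A$. Its gap is

$$x^Ts=\mu(\mathbf h+D)^T(\mathbf h-D)\le2N\mu\le1/R.\tag{10}$$

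### 5.2 The cost of following one path

**Lemma 5.2.** *Let $f'$ be an exact frame with $\|u_{f'}\|\le2\rho$. There is a set $\mathcal B'$ of at most $4N+1$ real numbers, containing $\ln\tau'$, with the following property. If $f$ is exact, $\|u_f\|\le2\rho$, $\tau\ge\tau'$, and $t=\operatorname{dist}(\ln\tau,\mathcal B')\ge1$, then $\pi(f)\le Ce^{-t/2}$.*

**Proof.** Consider the reference frames $f^r=(1/w,\zeta',e^r)$ and the spaces $\mathcal W_r=G_{f^r}\mathcal V$. By Lemma 2.2(iii), $\mathcal W_r=e^{-r\Lambda/2}\mathcal W_0$. Take $\mathcal B$ from Lemma 2.3 and put $\mathcal B'=\mathcal B\cup\{\ln\tau'\}$.

Now let $r=\ln\tau$, $u=u_f$ and $u'=u_{f'}$. Write

$$f/f^r=(\theta w,\xi,1),\qquad \theta w=(\phi_i;\psi_i)_{i\in J},\qquad\theta'w=(\phi'_i;\psi'_i)_{i\in J}.$$

Put $g=u/(\mathbf 1+u)$, $g'=u'/(\mathbf 1+u')$ and $\epsilon=\tau'/\tau\le e^{-t}$. Then $(F_f-F_{f'})/(\tau w)=\epsilon g'-g$. Dividing (5) by $\tau$ gives

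$$\tfrac12\sum_i(\phi_i\psi_i'+\phi_i'\psi_i)\|\xi_i\|^2=(u-u')^T(\epsilon g'-g).$$

Hence $\|\xi\|\le C\rho$.

The pair $\Delta=G_{f^r}(\tilde z_f-\tilde z_{f'})$ lies in $\mathcal W_r$. By Lemma 2.2(ii), its three groups are

$$\Delta_0=u-u',\qquad\Delta_1=(\phi_i\xi_i;-\psi_i\xi_i)_{i},\qquad\Delta_2=\tfrac12\big(\psi_i\|\xi_i\|^2;\phi_i\|\xi_i\|^2\big)_{i}+\epsilon g'-g.$$

So $\|\Delta\|$ and $\operatorname{dev}(f^r,f)$ are at most $C\rho$. We fix $\rho$ so that both are at most $\frac12$.

By Lemma 2.3, $\Pi_1\Delta$ and $\Pi_2\Delta$ are within $Ce^{-t/2}$ of $\mathcal W_r$. Since $Q$ vanishes on $\mathcal W_r$, inequality (1) yields

$$\sum_i\phi_i\psi_i\|\xi_i\|^2=|Q(\Pi_1\Delta)|\le Ce^{-t/2}\|\xi\|.$$

Thus $\|\xi\|\le Ce^{-t/2}$. The formula for $\Delta_2$ now shows that $[0,0,g]$ is within $Ce^{-t/2}$ of $\mathcal W_r$.

Finally, $G_{f/f^r}$ has norm at most $C$. It maps $\mathcal W_r$ onto $G_f\mathcal V$ and $[0,0,g]$ to $[0,0,u]$. This gives the bound on $\pi(f)$. ∎

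**Lemma 5.3.** *Algorithm 4.1 solves $O(N\bar\ell^{\,2})$ Newton systems.*

**Proof.** Each execution of Step 2 or Step 4 solves $O(\bar\ell)$ systems. It remains to show that Step 4 is executed $O(N\bar\ell)$ times.

Let $f^{(1)},\dots,f^{(q)}$ be the frames at which it is executed, and let $r_k$ be the natural logarithm of the parameter $\tau$ of $f^{(k)}$. By (9), their exact limits have drift of norm at most $2\rho$. Apply Lemma 5.2 with $f'$ the limit of $f^{(q)}$, and put $t_k=\operatorname{dist}(r_k,\mathcal B')$. Since $t_k\le r_k-r_q$, we have $\eta\le e^{-t_k}$.

For $f=f^{(k)}$, the map $G_{f/\hat f}$ takes $[0,0,u_{\hat f}]$ to $[0,0,u_f-(\theta/\hat\theta-\mathbf 1)]$. Hence $\pi(f)\le C\pi(\hat f)+4\eta$ by (9). If $t_k\ge1$, then (8) and Lemma 5.2 give

$$\delta(f_\nu)\le Ce^{-t_k/2}/\nu .$$

So there is an absolute constant $C_1\ge1$ such that every listed value $\nu\ge C_1e^{-t_k/2}$ passes the test $\delta(f_\nu)\le4\rho$. Such a value also satisfies $\nu\tau\ge e^{r_k-t_k}\ge e^{r_q}\ge\mu$.

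Consecutive exponents in the list differ by a factor of two, and $\nu=\frac12$ is always admissible. Hence, for $k<q$,

$$r_k-r_{k+1}\ge\max\{\ln2,\ t_k/4-\ln C_1\}\ge c_1(1+t_k),$$

with an absolute constant $c_1\in(0,1)$.

The interval $[r_q,r_1]$ has length at most $\ln(1/\eta)$. It splits into $O(N)$ pieces on each of which $\operatorname{dist}(\cdot,\mathcal B')$ has constant slope $1$ or $-1$. Within one piece, either $1+t_k$ grows by at least the factor $1+c_1$ at each step, or it is multiplied by at most $1-c_1$ at each step. Each piece therefore contains $O(\bar\ell)$ of the points $r_k$. ∎

### 5.3 Updating the weights

We measure the quality of the weights by

$$\Psi(w)=(\theta^*)^Tw-\sum_{k=1}^{2N}\ln w_k .$$

**Lemma 5.4.** *If Algorithm 4.1 returns $w^+$, then $w/2\le w^+\le2w$ and $\Psi(w^+)\le\Psi(w)-\rho^2/24$.*

**Proof.** Suppose first that it returns in Step 1, and put $v=\theta^*w$. The pair $z^*+(\tau_0-\mu)[0,0,w]$ lies in $\mathcal A_{\tau_0}$. By (2) and $\|z^*\|\le U$, its image under $G_f$ is within $2U^{-3}$ of $[v,0,\mathbf 1]$. The scaled solution of (3) is

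$$[\mathbf 1+g,\ (\bar D^i;-\bar D^i)_i,\ \mathbf 1-g].$$

Hence the pair

$$Z=[g+\mathbf 1-v,\ (\bar D^i;-\bar D^i)_i,\ -g]$$

is within $2U^{-3}$ of $G_f\mathcal V$. We have

$$Q(Z)=g^T(v-\mathbf 1)-\|D\|^2,\qquad\|Z\|\le\sqrt2\|D\|+2U^2.$$

Since $\|D\|>\rho$ and $1/U\le\gamma/4$, inequality (1) gives $|Q(Z)|\le\|D\|^2/2$. Thus $g^T(v-\mathbf 1)\ge\|D\|^2/2$.

Also $\lambda\le\frac14$ and $\lambda\|g\|\le\rho/4$, which gives the bounds on $w^+$. Using $-\ln(1-t)\le t+t^2$ for $|t|\le\frac12$, we obtain

$$\Psi(w^+)-\Psi(w)\le-\lambda g^T(v-\mathbf 1)+\lambda^2\|g\|^2\le-\tfrac14\lambda\|D\|^2=-\rho^2/16.$$

Now suppose that it returns in Step 3, so that $\tau>\mu$. Let $\hat u=u_{\hat f}$. By (9), $\rho/2\le\|\hat u\|\le\frac12$. We have

$$F_{\hat f}-\mu/\theta^*=(\tau-\mu)(1/\hat\theta-w)+\mu(1/\hat\theta-1/\theta^*).$$

The left side has a nonnegative inner product with $\hat\theta-\theta^*$, by (5). The last term has a nonpositive one. Therefore $(\hat\theta-\theta^*)^T(1/\hat\theta-w)\ge0$, that is,

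$$(\theta^*)^T(1/\hat\theta-w)\le-\mathbf 1^T\hat u .$$

By (9) and $4\eta\le\gamma$, we have $(1-\gamma)^2/\hat\theta\le w^+\le1/\hat\theta$. Since $\ln(1+t)-t\le-t^2/3$ for $|t|\le\frac12$,

$$\Psi(w^+)-\Psi(w)\le\sum_k\big(\ln(1+\hat u_k)-\hat u_k\big)+6N\gamma\le-\frac{\rho^2}{12}+\frac{\rho^2}{24}.$$

Finally, $w^+/w=(1-\gamma)/(\mathbf 1+u_f)$ has entries in $[\frac12,2]$. ∎

In particular, all the weights used in Algorithm 4.2 have entries in $[1/U,U]$, as Algorithm 4.1 requires.

**Lemma 5.5.** *If Algorithm 4.2 answers $j$ to the query $p$, then $a_i-p_i>a_j-p_j$ for some $i$.*

**Proof.** For an answer in Step 1, this follows from $a_0=0$ and $|a_k|\le H$.

Otherwise put $v_0=1$, $v_k=\theta_k^*w_k^0$ and $v_{\max}=\max_{k\ge0}v_k$. Then $\lfloor\log v_k\rfloor=a_k-p_k$, so it suffices to show that $v_j\le v_{\max}/2$.

After $t$ executions of Step 2, Lemma 5.4 shows that the ratios $\lambda_k=w_k/w_k^0$ satisfy

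$$\sum_{k\ge1}v_k\lambda_k+\frac{t\rho^2}{24}\le\sum_{k\ge1}(v_k+\ln\lambda_k)\le2Nv_{\max}(1+\ln2\Theta)\le\frac{\Theta v_{\max}}2.$$

Here we used $\lambda_k\le2\Theta$, $v_{\max}\ge1$ and $\Theta=64N^2$. If the answer is $j\ge1$, then $\lambda_j\ge\Theta$. If it is $j=0$, then $t\rho^2/24=\Theta$. In both cases the left side is at least $\Theta v_j$. ∎

### 5.4 The search for the exponents

Consider a call with index set $I$, and let $T\subset I$. We say that the call is *$T$-valid* if, whenever one of its queries $p$ receives an answer $j\in T$, there is an $i\in T$ with $a_i-p_i>a_j-p_j$. By Lemma 5.5, the outermost call is $T$-valid for $T=\{0,\dots,2N\}$.

**Lemma 5.6.** *In every completed epoch, some recorded mass function $\omega'$ satisfies $\omega'\ge\Gamma\omega$ at some true atom.*

**Proof.** Suppose not. We prove the following statements for all completed $T$-valid calls of the epoch.

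$(E_k)$ If $|T|\le k$, then Exclude$(k,I)$ returns an index outside $T$.

$(R_k)$ If Rank$(k,I,l)$ returns $i\in T$, then $a_j-l_j>a_i-l_i$ for at least $k$ indices $j\in T$.

Statement $(E_1)$ is immediate from the definition of validity.

*$(E_k)$ implies $(R_k)$.* Let the result be $i\in T$. Put $\kappa=a_i-l_i$ and

$$T'=\{i\}\cup\{j\in T:\ a_j-l_j>\kappa\}.$$

We must show that $|T'|>k$. We first claim that every call made by thread $i$ with $T'\subset I_i$ is $T'$-valid.

Let $q$ be a query of such a call. Validity is unaffected by adding a constant to all entries of $q$, so assume that $q_i=l_i$. Suppose that $q$ receives the answer $j\in T'$, which was given to the shared query $p$. By (7), $p\ge q$ on $I_i$ and $p_j=q_j$. Also $p\ge l$ on $I$, because every thread still contains its own index.

By $T$-validity, there is an $r\in T$ with $a_r-p_r>a_j-q_j$.

- If $r\in T'$, then $a_r-q_r\ge a_r-p_r>a_j-q_j$.
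- If $r\notin T'$, then $a_i-q_i=\kappa\ge a_r-l_r\ge a_r-p_r>a_j-q_j$.

This proves the claim.

If $|T'|\le k$, then $(E_k)$ shows, call after call, that thread $i$ obtains only results outside $T'$, so that $T'\subset I_i$ persists. But the thread obtained $i\in T'$. Hence $|T'|>k$.

*$(R_k)$ implies $(E_{2k})$ for $2k\le2^h$.* Let $|T|\le2k$. The calls of Rank made by a $T$-valid call of Exclude$(2k,I)$ are $T$-valid. Consider the product of the ratios $\omega'/\omega$ over the true atoms with both indices in $T$. Initially it equals $1$, and a result $i\notin T$ of Rank leaves it unchanged.

By $(R_k)$, a result $i\in T$ increases at least $k$ of the factors and decreases at most $k-1$ of them. Put $\epsilon=1/(2d)$. Since $k<d$, the product is multiplied by at least

$$(1+\epsilon)^k(1-\epsilon)^{k-1}\ge(1+\epsilon)\big(1-(k-1)\epsilon^2\big)\ge1+\epsilon-k\epsilon^2\ge1+\frac1{4d}.$$

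If the call returned an index of $T$, this would have happened at least $M$ times. The recorded product would then be at least $2^{M/(4d)}=\Gamma^{d^2/2}$. It has at most $d^2/2$ factors, so one of them would be at least $\Gamma$, contrary to our supposition. This proves $(E_{2k})$.

By induction, $(E_{2^h})$ holds. It says that the outermost call returns an index outside $\{0,\dots,2N\}$, which is impossible. ∎

**Lemma 5.7.** *Algorithm 4.3 halts after $d^{O(\log d)}\ell$ queries. Apart from answering them, it uses $d^{O(\log d)}\ell^{O(1)}$ operations.*

**Proof.** A call of Exclude$(2k,\cdot)$ makes at most $dM$ calls of Rank. Each of these starts at most $d^2$ calls of Exclude$(k,\cdot)$. Put

$$P=(d^3M)^h=d^{O(\log d)}.$$

An epoch then contains at most $P$ calls of Exclude$(1,\cdot)$ and at most $P$ other calls of Exclude. Each answer from Algorithm 4.2 is handed down to exactly one call of Exclude$(1,\cdot)$ and completes it. So an epoch makes at most $P$ queries and records at most $P$ mass functions. Moreover, $d^2P\le\Gamma$, because $\log(d^2P)\le14h^2\le d^5$ for $d\ge3$.

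Let $l$ be a median of $\omega'$. Replacing $l_i$ by $l_i-1$ lowers $|l_j-l_i-t|$ by one if $t>l_j-l_i$, and raises it by one otherwise. As $l$ minimizes (6), the atoms whose masses are increased in an update have no more total mass than those whose masses are decreased. Therefore $|\omega'|\le|\omega|$ at all times.

It follows that Step 3 of Algorithm 4.3 multiplies $|\omega|$ by at most $1+d^{-2}$. It lowers no mass, and by Lemma 5.6 it at least doubles the mass of some true atom. Hence the product of $\omega/|\omega|$ over all true atoms grows in each completed epoch by a factor of at least

$$2(1+d^{-2})^{-d^2/2}\ge2e^{-1/2}>1.2.$$

This product starts above $(d^2(4H+1))^{-d^2/2}$ and never exceeds $1$. So there are $O(d^2(\ell+\log d))$ epochs, which proves the bound on the queries.

Each function $t\mapsto\omega'(i,j,t)$ is stored as a step function. Its number of jumps is at most the number of calls of Rank so far, which is $d^{O(\log d)}\ell$. Thus the contribution of each pair $\{i,j\}$ to (6) is a convex function of $l_j-l_i$ that can be evaluated within the stated bound.

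Some median has all its entries in $[0,2dH]$. Indeed, a gap larger than $2H$ between consecutive sorted entries can be shortened without increasing (6), and (6) is invariant under translation. We now use the following result of Ahuja, Hochbaum and Orlin [1]: a sum of convex functions of the differences of $d$ integer variables, each bounded by $u$ in absolute value, can be minimized with a number of operations and function evaluations polynomial in $d$ and $\log u$. This computes the medians. The remaining work is polynomial in $d$, $\ell$ and the number of calls. ∎

### 5.5 Complexity bound

**Theorem 5.8.** *Under Assumption (R), Algorithm 4.3 outputs a strictly feasible pair with $x^Ts\le1/R$. It solves*

$$(2N)^{O(\log2N)}(\log\log R)^3$$

*Newton systems, and it uses $(2N)^{O(\log2N)}(n\log\log R)^{O(1)}$ operations in total.*

**Proof.** The algorithm halts by Lemma 5.7, and its output is correct by (10). Each of the $d^{O(\log d)}\ell$ queries causes at most $t_0=O(N^2)$ runs of Algorithm 4.1. By Lemma 5.3, each run solves $O(N(\ell+\log2N)^2)$ systems, at $O(n^3)$ operations each. All the required powers of two are computed by repeated squaring. The initial enlargement of $R$ adds $O(\log2N)$ to $\log\log R$, and this is absorbed by the first factor of the bounds. ∎

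**Corollary 5.9.** *Let $(x^0,s^0)$ be any strictly feasible pair, let $W$ be its NT scaling matrix, and let $\kappa^0=Wx^0=W^{-1}s^0$. Let $\sigma$ be the ratio of the largest to the smallest spectral value of $\kappa^0$, and let $0<\varepsilon\le1$. Once $W$ and these spectral values are known, a strictly feasible pair with gap at most $\varepsilon\,(x^0)^Ts^0$ can be found in*

$$(2N)^{O(\log2N)}\big(n\log\log(4\sigma/\varepsilon)\big)^{O(1)}$$

*operations.*

**Proof.** Scale the problem by $W$, and divide $b$ and $c$ by the largest spectral value of $\kappa^0$. The starting pair then has spectral values in $[1/\sigma,1]$ and gap at least $\frac12$. Apply Theorem 5.8 with $R=4\sigma/\varepsilon$, and undo the scaling. ∎

**Remark 5.10.** A dependence on $\log\log R$ cannot be avoided by algorithms with rational constants. For the problem $\min\{x_1:x_2=x_3=1\}$ over a single three-dimensional cone, the output must approximate $\sqrt2$ within $1/R$. Its denominator is therefore at least $\sqrt R/2$. But $k$ operations produce only rationals with $O(2^k)$ bits.

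### 5.6 Exact feasibility

We use the following standard bound [4]. Consider at most $k$ equations and weak inequalities of degree at most two, in at most $k$ real variables, with integer coefficients of at most $B$ bits. If this system is solvable, then it has a solution of norm at most

$$2^{B\,2^{Ck}}.\tag{11}$$

**Theorem 5.11.** *Let $A$ and $b$ have integer entries of at most $B$ bits. Whether $Ax=b$, $x\in K$ has a solution can be decided deterministically in*

$$(2N)^{O(\log2N)}(m+n+\log B)^{O(1)}$$

*operations.*

**Proof.** We return to the original coordinates, in which $\mathbf e$ has blocks $(1;0;\dots;0)$. By (11), we can compute an integer $R_0>N$ with $\log\log R_0=O(m+n+\log B)$ such that the system, if solvable, has a solution with $\mathbf e^Tx\le R_0$. Consider

$$\min\{\xi:\ Ax+\xi(b-A\mathbf e)=b,\ \ \mathbf e^Tx+\xi'=R_0,\ \ x\in K,\ \ \xi,\xi'\ge0\}.\tag{12}$$

The variables $\xi,\xi'$ are the spectral values of a point in a two-dimensional cone. Thus (12) is a SOCO problem with $N+1$ cones. Redundant equations can be removed by elimination.

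The point $x=\mathbf e$, $\xi=1$, $\xi'=R_0-N$ is strictly feasible. A strictly feasible dual point is obtained from the multipliers $y=0$ and $y'=-1$ for the two groups of equations. All the spectral values of this pair lie in $[1,R_0]$. Hence both optima are attained and have the same value $\xi^*\ge0$ [2]. The original system is solvable exactly when $\xi^*=0$.

If $\xi^*>0$, then the dual constraints together with $t\ge0$ and $t(b^Ty+R_0y')=1$ form a solvable system. By (11), it has a solution with $t\le R_1$. Here $R_1\ge R_0$ can be computed in advance, and $\log\log R_1=O(m+n+\log B)$. Weak duality then gives $\xi^*\ge1/R_1$.

Apply Theorem 5.8 to (12) with $R=2R_1$. The output satisfies $\xi^*\le\xi\le\xi^*+1/R$. So the original system is solvable if and only if $\xi\le1/R$. ∎

The bound is polynomial whenever $N\le2^{O(\sqrt{\log n})}$.

PosSLP is the problem of deciding whether the integer computed from $1$ by a given sequence of additions, subtractions and multiplications is positive [3].

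**Corollary 5.12.** *Exact second-order cone feasibility with integer data can be decided in deterministic quasi-polynomial time with an oracle for PosSLP. Conversely, PosSLP reduces to it in polynomial time. Hence one of the two problems is solvable in quasi-polynomial time on a Turing machine if and only if the other is.*

**Proof.** As in [3], store each number in the computation of Theorem 5.11 as a quotient of two integers given by straight-line programs. Each arithmetic operation adds a bounded number of instructions, and each comparison takes a bounded number of oracle calls.

For the converse we follow Tarasov and Vyalyi. By [23, Theorem 3], PosSLP reduces to deciding $v_1\ge v_2$ for two numbers computed from $1$ by the operations $t+t'$ and $t^2/2$. In each computation, replace every assignment by the inequality "$\ge$" and minimize the last variable. This gives a strictly feasible SOCO problem with optimal value $v_i$, attained both in the problem and in its ordinary dual.

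Thus $v_1\ge v_2$ holds exactly when some dual feasible point of the first problem has objective value at least that of some primal feasible point of the second. This is a second-order cone system of polynomial size. ∎

## Conclusions

Given a bound $R$ on the spectral values of some strictly feasible pair, on their reciprocals, and on the inverse accuracy, SOCO can be solved in a number of exact arithmetic operations that is quasi-polynomial in the number of cones and polynomial in $n$ and $\log\log R$. The centrality of a starting point therefore enters only through its double logarithm. For integer data, exact feasibility has quasi-polynomial arithmetic complexity, and its Turing complexity agrees with that of PosSLP up to quasi-polynomial overhead. The method relies on exact arithmetic with numbers that may have exponentially many digits, and it is not proposed as a practical solver.

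Two questions remain open. First, the only superpolynomial factor comes from the search in Section 5.4, so a polynomial search would make Theorems 5.8 and 5.11 polynomial. Second, the long-step analysis uses the fact that each cone has rank two, which lets $2N$ scalar weights describe the path. We do not know whether a comparable bound holds for semidefinite optimization.
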